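\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\uu}{\mathbf{u}}

\title{Optimal Resolution of Changepoints\\ with Disjoint Confidence Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper asks how strong the changepoints in a Gaussian sequence must be before each of them can be given a confidence interval of its own, disjoint from the others. We show that the answer is governed by the largest eigenvalue of a tridiagonal matrix. The resulting criterion is sharp for every fixed pattern of spacings and jumps, and it is attained without any modification by the Lean Bonferroni Changepoint Detection (LBD) of Jang and Walther. When there are many changepoints, the critical constant for detecting all of them is $2\sqrt2$, and the constant $4$ was known to suffice for disjoint intervals. We show that the critical constant for disjoint intervals is $2+\sqrt2$ if the spacings are arbitrary. If the spacings are equal, it is the value of a variational problem and lies between $3.06$ and $3.1$. For a fixed number $m$ of equally spaced changepoints it is $2\cos\frac{\pi}{2m+2}$.
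\end{abstract}

\section{Introduction}

\subsection{Problem statement and motivation}

Several changepoint methods report intervals which, with a given simultaneous confidence, all contain a changepoint. Two such intervals are evidence of two changes only if they are disjoint. Disjointness has a cost, because neighboring changepoints must then compete for the observations between them. This paper determines that cost.

We observe
\[
Y_i=\mu_i+Z_i,\qquad i=1,\ldots,n,
\]
with i.i.d.\ standard normal $Z_i$. The changepoints $\tau_1<\dots<\tau_K$ of $\mu$ are the integers $\tau$ with $\mu_\tau\neq\mu_{\tau+1}$, and $\tau_0:=0$, $\tau_{K+1}:=n$. Write $L_k:=\tau_{k+1}-\tau_k$, $\Delta_k:=\mu_{\tau_k+1}-\mu_{\tau_k}$ and
\[
h_k:=\Bigl(\frac1{L_{k-1}}+\frac1{L_k}\Bigr)^{-1},\qquad
E_k:=|\Delta_k|\sqrt{h_k},\qquad
t_k:=\sqrt{2\log\frac{n}{L_{k-1}\wedge L_k}} .
\]
$E_k$ is the {\sl energy} of $\tau_k$ in the terminology of \citet{V}.

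A procedure maps the data to a collection $\CC$ of intervals of integers. It is {\sl honest} at the fixed level $\alpha\in(0,1)$ if
\[
\PP_\mu\bigl(\text{every }J\in\CC\text{ contains a changepoint}\bigr)\ge1-\alpha\qquad\text{for all }\mu\in\R^n .
\]
We say that $\CC$ {\sl resolves} a set $S\subset\{1,\ldots,K\}$ if there are pairwise disjoint $J_k\in\CC$, $k\in S$, with $\tau_k\in J_k\subset(\tau_{k-1},\tau_{k+1})$. Our goal is to find the energies at which $m=\#S$ changepoints can be resolved by an honest procedure, whatever the signal does elsewhere.

The question is suggested by two results of \citet{JW} on their procedure LBD. Apart from lower order terms, their Theorem~3.1 shows that LBD detects $m$ changepoints if
\begin{equation}\label{detect}
E_k\ \ge\ t_k+\sqrt{2\log m},
\end{equation}
and they give matching lower bounds. Their Theorem~3.4 obtains disjoint intervals by halving each interval, and therefore requires
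\begin{equation}\label{old}
E_k\ \ge\ \sqrt2\,\bigl(t_k+\sqrt{2\log m}\bigr).
\end{equation}
No lower bound accompanies (\ref{old}). The factor $\sqrt2$ could thus be due to the proof, to the procedure, or to the problem itself.

\subsection{Summary of key results}

Theorem~\ref{arbitrary} shows that the factor $\sqrt2$ is needed on the first term of (\ref{old}) and not on the second. For arbitrary spacings the sharp condition is
\begin{equation}\label{new}
E_k\ \ge\ \sqrt2\,t_k+\sqrt{2\log m}.
\end{equation}
Here is a heuristic explanation. If two changepoints bound a short segment and share it equally, then each retains the energy $E_k/\sqrt2$. But a changepoint that is weakened by the noise can take a larger share, so the most likely way to fail is that the noise weakens both. Among $m$ pairs of standard normals the largest common deviation is about $\sqrt{\log m}$. This leads to $E_k/\sqrt2\ge t_k+\sqrt{\log m}$, which is (\ref{new}).

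Condition (\ref{new}) is the worst case of a criterion that accounts for the actual configuration. In Section~\ref{sec:index} we define a {\sl resolution index} $\rho$ in terms of the tridiagonal correlation matrix $R$ of the two-sample statistics at the true changepoints. LBD succeeds if $\rho<1$ (Theorem~\ref{upper}). For every fixed pattern with $\rho>1$, no honest procedure succeeds uniformly (Theorem~\ref{lower}). If $\log m=o(\log n)$, then the criterion says that
\[
\operatorname{diag}\bigl(E_k^2/t_k^2\bigr)-R\quad\text{is positive definite on }S,
\]
whereas detection only asks that this matrix have a positive diagonal.

The following table gives the constant $c$ in the requirement $E_k\ge c\sqrt{\log(n/\delta)}$ for $m$ consecutive changepoints whose spacings are of order $\delta$. The last two columns are new and sharp.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cc|cc}
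 & Detection & Resolution & \multicolumn{2}{c}{Critical constant for resolution}\\
 & by (\ref{detect}) & by (\ref{old}) & equal spacings & arbitrary spacings\\\hline
$m\ge2$ fixed & $\sqrt2$ & $2$ & $2\cos\frac{\pi}{2m+2}$ & $2$\\
$m\asymp n/\delta$ & $2\sqrt2$ & $4$ & $c_*\in(3.06,3.1]$ & $2+\sqrt2$
\end{tabular}
\end{center}
For equal spacings we also describe what happens below the threshold. As $c$ grows from $\sqrt2$ to $2$, the fraction of changepoints that LBD resolves passes through the values $\frac12,\frac23,\frac34,\ldots$, see Theorem~\ref{equal}.

\subsection{Literature survey and connections to existing work}

Counting disjoint significant intervals is an established device in multiscale inference, see \citet{DW}. For changepoints, honest intervals are constructed by \citet{F}, \citet{GF}, \citet{JW} and \citet{KM}, among others. \citet{V} give the optimal order of the energy for detecting a changepoint in the presence of undetectable ones. They assign to each changepoint the cell between the midpoints of its two segments, and their results for multiple changepoints hold up to multiplicative constants. \citet{DaW} develop a version of LBD that controls the false discovery rate, also among disjoint intervals, and study its detection threshold. The best sufficient condition for disjoint honest intervals that we know of is (\ref{old}). We are not aware of an earlier lower bound that exceeds the detection threshold.

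Lower confidence bounds for $K$ can also be obtained without disjoint intervals, see \citet{FMS} and \citet{HR}. Our impossibility results concern intervals and make no claim about such bounds.

Three ingredients of the proofs have earlier sources. Proposition~\ref{cuts} is a form of the classical relation between chain sequences and positive definite tridiagonal matrices, see \citet{WW} and \citet{C}. Lemma~\ref{triplets} adapts approximation results of \citet{WP} and \citet{JW}. Lemma~\ref{hide} is a version of the argument with averaged likelihood ratios in \citet[Lemma~6.2]{DS}. \citet{JW} apply that argument twice, once for each term in (\ref{detect}), and we do the same. The additional difficulty here is that the procedure may choose, after seeing the data, which of the competing changepoints receives the short interval.

\section{Disjoint intervals and the resolution index}

\subsection{Lean Bonferroni Changepoint Detection (LBD)}

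We recall the procedure of \citet{JW}. For $0\le\ell\le\lfloor\log_2(n/4)\rfloor-1$ put $d_\ell:=\lceil2^\ell/\sqrt{2\log(en/2^\ell)}\rceil$. Let $\mathcal J_\ell$ consist of the intervals $(j,k]\subset(0,n]$ with length in $[2^\ell,2^{\ell+1})$ whose endpoints are multiples of $d_\ell$. These are the {\sl Bonferroni intervals}, and $\mathcal L_n$ is the set of their lengths. A triplet $\uu=(u_1,u_2,u_3)$ with $0\le u_1<u_2<u_3\le n$ belongs to $\mathcal K_\ell$ if the shorter of $(u_1,u_2]$ and $(u_2,u_3]$ (the left one in case of a tie) lies in $\mathcal J_\ell$ and the length of the other lies in $\mathcal L_n$. These are the {\sl Bonferroni triplets}.

The $\mathcal K_\ell$ with $\ell<\lceil\log_2\log n\rceil$ together form the first block,\footnote{In \citet{JW} this union is printed as starting at $\ell=1$. We include $\ell=0$ so that every triplet is tested.} and each further $\mathcal K_\ell$ is a block of its own. The level $\alpha$ is divided among the blocks in proportion to $1,\frac12,\frac13,\ldots$, and equally within each block. This gives each triplet a level $\alpha_\uu$. Put
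\[
T_\uu(Y):=\bigl(\overline Y_{(u_2,u_3]}-\overline Y_{(u_1,u_2]}\bigr)\Bigl(\frac1{u_2-u_1}+\frac1{u_3-u_2}\Bigr)^{-1/2}.
\]
The triplet is {\sl significant} if $|T_\uu(Y)|>z(\alpha_\uu/2)$, where $z(\cdot)$ is the upper standard normal quantile. LBD reports $[u_1+1,u_3-1]$ for every significant triplet. It is honest by the union bound. Hence the largest number $N(\alpha)$ of disjoint reported intervals is a lower confidence bound for $K$.

We call a procedure {\sl local} if each event $\{[a,b]\in\CC\}$ is determined by $Y_a,\ldots,Y_{b+1}$. LBD is local.

\subsection{Sharing the data between neighboring changepoints}

The two-sample statistic that uses both segments adjacent to $\tau_k$ is $\langle\psi_k,Y\rangle$, where
\[
\psi_k:=\sqrt{h_k}\,\Bigl(L_k^{-1}\mathbf 1_{(\tau_k,\tau_{k+1}]}-L_{k-1}^{-1}\mathbf 1_{(\tau_{k-1},\tau_k]}\Bigr).
\]
The Gram matrix $R$ of the $\psi_k$ is tridiagonal, with $R_{kk}=1$ and $R_{k,k+1}=-\sqrt{h_kh_{k+1}}/L_k$. For $a\in[0,\infty)^S$ define $\Lambda_S(a)\ge0$ by
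\begin{equation}\label{Lambda}
\Lambda_S(a)^2\ :=\ \lambda_{\max}\Bigl((a_jR_{jk}a_k)_{j,k\in S}\Bigr)\ =\ \max_{\|v\|\le1}\ \sum_{k\in S}a_k^2\langle\psi_k,v\rangle^2 .
\end{equation}
Throughout, $\|\cdot\|$ is the Euclidean norm and quotients of vectors are taken coordinatewise.

A {\sl window} is a set $W=\{i,\ldots,j\}$ of consecutive indices. A {\sl cut} of $W$ is a sequence of real numbers
\[
\sigma_{i-1}=\tau_{i-1},\qquad\sigma_k\in(\tau_k,\tau_{k+1})\ \ (i\le k<j),\qquad\sigma_j=\tau_{j+1}.
\]
It allots the stretch $(\sigma_{k-1},\sigma_k]$ to $\tau_k$, which then retains the energy
\[
e_k=e_k(\sigma_{k-1},\sigma_k):=|\Delta_k|\Bigl(\frac1{\tau_k-\sigma_{k-1}}+\frac1{\sigma_k-\tau_k}\Bigr)^{-1/2}.
\]
The fractions of energy that can be retained simultaneously have a simple description.

\begin{prop}\label{cuts}
Let $W$ be a window and $a\in(0,\infty)^W$. There is a cut of $W$ with $e_k/E_k=a_k$ for all $k\in W$ if and only if $\Lambda_W(a)=1$.
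\end{prop}

\subsection{The resolution index}\label{sec:index}

If the noise lowers the statistic for $\tau_k$ by $\xi_k$, then $\tau_k$ needs to retain the fraction $(t_k+\xi_k)/E_k$ of its energy. Statistics on disjoint stretches are independent, so the least favorable short window among $m$ changepoints will have $\|\xi\|\approx\sqrt{2\log m}$. This motivates the {\sl resolution index}
\begin{equation}\label{rho}
\rho(\mu,S)\ :=\ \max\Bigl\{\Lambda_S\Bigl(\frac{t+\xi}{E}\Bigr):\ \xi\in[0,\infty)^S,\ \|\xi\|\le\sqrt{2\log m}\Bigr\},\qquad m=\#S .
\end{equation}
If $S$ contains no neighbors, then $\rho=\max_{k\in S}(t_k+\sqrt{2\log m})/E_k$, and $\rho\le1$ is the detection condition (\ref{detect}).

\section{LBD achieves optimal resolution}

As in \citet{JW}, we fix $p\in(0,1)$ and assume that the changepoints of interest satisfy
\begin{equation}\label{short}
L_{k-1}\vee L_k\le n^p,\qquad k\in S.
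\end{equation}
Nothing is assumed about the other changepoints. Put $\epsilon_n:=(\log n)^{-1/4}$.

\begin{thm}\label{upper}
Uniformly over all $\mu\in\R^n$ and all $S$ that satisfy (\ref{short}) and $\rho(\mu,S)\le1-\epsilon_n$,
\[
\PP_\mu\bigl(\text{LBD resolves }S\bigr)\ \to\ 1 .
\]
\end{thm}

The converse holds separately for each configuration of spacings and energies. A {\sl pattern} consists of fixed positive integers $r,l_0,\ldots,l_r$ and positive numbers $c_1,\ldots,c_r$. Let $\delta=\delta_n\to\infty$ be integers with $\delta\max_kl_k\le n^p$. A {\sl copy} of the pattern in $\mu$ is a stretch $(\tau_j,\tau_{j+r+1}]$ with
\[
L_{j+k}=l_k\delta\quad(0\le k\le r),\qquad E_{j+k}=c_k\sqrt{\log(n/\delta)}\quad(1\le k\le r).
\]
The signs of the jumps are arbitrary. To resolve a set of copies means to resolve the changepoints in their interiors.

The function (\ref{Lambda}) for the $r$ interior changepoints of a copy depends only on $l_0,\ldots,l_r$, and we denote it by $\Lambda$. For $M=M_n$ disjoint copies the matrix in (\ref{Lambda}) is block diagonal. So if $\log M/\log(n/\delta)\to\beta\in[0,1]$, then their resolution index converges to
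\begin{equation}\label{rhostar}
\rho_*\ :=\ \sqrt2\,\max\Bigl\{\Lambda\Bigl(\frac{1+\xi_1}{c_1},\ldots,\frac{1+\xi_r}{c_r}\Bigr):\ \xi\in[0,\infty)^r,\ \|\xi\|^2\le\beta\Bigr\}.
\end{equation}
By Theorem~\ref{upper}, LBD resolves these copies if $\rho_*<1$.

\begin{thm}\label{lower}
Let $\mu_n$ contain $V=V_n$ disjoint copies of a pattern, where $\log V\sim\log(n/\delta)$. Let $1\le M\le V/2$ and $\log M/\log V\to\beta$. Suppose that $\rho_*>1$.
\begin{enumerate}
\item[(a)] For every honest procedure there are a set $B$ of $M$ copies and a vector $\mu_n'$ such that $\mu_n'=\mu_n$ on these stretches, they are still copies of the pattern in $\mu_n'$, and
\[
\PP_{\mu_n'}\bigl(\CC\text{ resolves }B\bigr)\ \le\ \alpha+o(1).
\]
\item[(b)] For every honest local procedure there are at most $V/\log V$ exceptional copies such that
\[
\PP_{\mu_n}\bigl(\CC\text{ resolves }B\bigr)\ \to\ 0
\]
uniformly over all sets $B$ of $M$ copies that are not exceptional.
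\end{enumerate}
\end{thm}

Part (a) shows that no honest procedure can extend the guarantee of Theorem~\ref{upper} to any pattern with $\rho_*>1$. Part (b) shows that a local procedure fails at the given signal itself.

For general procedures the change from $\mu_n$ to $\mu_n'$ cannot be avoided. Consider the procedure that fixes finitely many disjoint intervals in advance, reports all of them if each passes a level $\alpha$ two-sample test, and otherwise reports nothing. It is honest, and it resolves changepoints at the anticipated positions as soon as their energies diverge. Note also that $\mu_n'$ may have weak changepoints outside $B$. We do not determine the threshold for nonlocal procedures that are required to succeed only when every changepoint of the signal is strong.

\subsection{Arbitrary spacings and the number of changepoints}

\begin{thm}\label{arbitrary}
\begin{enumerate}
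\item[(a)] LBD resolves $S$ with probability tending to one, uniformly over all $\mu$ and $S$ that satisfy (\ref{short}) and
\[
E_k\ \ge\ (1+2\epsilon_n)\Biggl(\sqrt{4\log\frac n{L_{k-1}\wedge L_k}}+\sqrt{2\log m}\Biggr),\qquad k\in S .
\]
If this holds for $S=\{1,\ldots,K\}$, then $\liminf_n\PP_\mu(N(\alpha)=K)\ge1-\alpha$.
\item[(b)] For every $\beta\in[0,1]$ and $0<c<2+\sqrt{2\beta}$ there is a pattern with $r=2$ and $c_1=c_2=c$ for which $\rho_*>1$.
\end{enumerate}
\end{thm}

Thus the critical constant for resolving $m=(n/\delta)^{\beta+o(1)}$ changepoints, $m\ge2$, is $2+\sqrt{2\beta}$. Condition (\ref{old}) gives $2+2\sqrt\beta$, which is sharp only for $\beta=0$.

The constant $2+\sqrt2$ is also the exact threshold for the confidence bound $N(\alpha)$ to be tight. To see this, let $c<2+\sqrt2$ and fill $(0,n]$ with copies of the pattern in (b), joined by large jumps. Then every changepoint has energy at least $c\sqrt{\log(n/\delta)}$. If $N(\alpha)=K$ and every reported interval contains a changepoint, then all changepoints are resolved. Hence Theorem~\ref{lower}(b) gives $\PP(N(\alpha)=K)\le\alpha+o(1)$.

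\subsection{Equally spaced changepoints}

Put $\gamma_r:=2\cos\frac\pi{2r+2}$, so that $\gamma_0=0$, $\gamma_1=\sqrt2$, $\gamma_2=\sqrt3$ and $\gamma_r\uparrow2$. Define $c_*>0$ by
\begin{equation}\label{cstar}
c_*^2:=\sup\Bigl\{\sum_{k\in\mathbb Z}(1+\xi_k)^2(v_k-v_{k-1})^2:\ \|v\|\le1,\ \|\xi\|\le1,\ \xi\ge0\Bigr\},
\end{equation}
where $v$ and $\xi$ range over finitely supported sequences. Let $U$ be the size of the largest set of changepoints that a procedure resolves.

\begin{thm}\label{equal}
Let all segments of $\mu_n$ have length $\delta$, where $\delta\to\infty$ and $\delta\le n^p$, and let all energies equal $c\sqrt{\log(n/\delta)}$.
\begin{enumerate}
\item[(a)] The pattern of $r\ge1$ consecutive changepoints has $\rho_*=\gamma_r/c$ when $\beta=0$.
\item[(b)] If $\gamma_r<c<\gamma_{r+1}$ for some $r\ge0$, then $U/K\to r/(r+1)$ in probability for LBD, and $U/K\le r/(r+1)+o_P(1)$ for every honest local procedure. If $c\ge2$, then $U/K\to1$ in probability for LBD.
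\item[(c)] If $c>c_*$, then $\PP(U=K)\to1$ for LBD. If $c<c_*$, then Theorem~\ref{lower} applies to $\mu_n$ with $\beta=1$, and $\PP(U=K)\to0$ for every honest local procedure.
\item[(d)] $3.06<c_*\le3.1$.
\end{enumerate}
\end{thm}

\citet[Section~3.1]{JW} argue informally that at the detection threshold only about half of the changepoints receive disjoint intervals. For equal spacings, the resolved fraction is $\frac12$ when $\sqrt2<c<\sqrt3$. At the threshold $c=2\sqrt2$ for simultaneous detection, LBD resolves all but a vanishing fraction of the changepoints, although it does not resolve all of them.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{cuts}}

Let $W=\{i,\ldots,j\}$, and let $G$ be the symmetric tridiagonal matrix on $W$ with $G_{kk}=1/h_k$ and $G_{k,k+1}=1/L_k$. Conjugation by $\operatorname{diag}((-1)^ka_k\sqrt{h_k})$ shows that the matrix in (\ref{Lambda}) is similar to $\operatorname{diag}(a_k^2h_k)\,G$, which is nonnegative and irreducible. By the Perron--Frobenius theorem, $\Lambda_W(a)=1$ if and only if some $x\in(0,\infty)^W$ satisfies
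\begin{equation}\label{perron}
a_k^2\,h_k\,(Gx)_k=x_k,\qquad k\in W.
\end{equation}
Given $x\in(0,\infty)^W$, put $x_{i-1}=x_{j+1}=0$ and
\[
\sigma_k:=\tau_k+L_k\,\frac{x_k}{x_k+x_{k+1}},\qquad i-1\le k\le j .
\]
This is a cut. Every cut arises in this way, because the ratios $x_{k+1}/x_k$, $i\le k<j$, can be chosen freely. For this cut
\begin{equation}\label{ratio}
\frac{E_k^2}{e_k^2}
=h_k\Bigl(\frac{x_{k-1}+x_k}{L_{k-1}x_k}+\frac{x_k+x_{k+1}}{L_kx_k}\Bigr)
=\frac{h_k(Gx)_k}{x_k}.
\end{equation}
So (\ref{perron}) says precisely that $e_k/E_k=a_k$ for all $k\in W$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{upper}}

We begin with two lemmas. In this subsection, implied constants and the meaning of `large $n$' depend only on $p$ and $\alpha$. Put $\eta:=(2(1-p)\log n)^{-1/2}$, so that $t_k\ge1/\eta$ for $k\in S$.

\begin{lem}\label{norm}
$\Lambda_S$ is positively homogeneous, subadditive, and nondecreasing in $S$ and in each $a_k$. Moreover:
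\begin{enumerate}
\item[(a)] $\Lambda_S(a)\le\sqrt2\max_ka_k$ and $\Lambda_S(a)\le\|a\|$.
\item[(b)] For every integer $q\ge2$ there is a window $W\subset S$ with $\#W<q$ and $\Lambda_W(a)\ge(1-\frac1q)\Lambda_S(a)$.
\end{enumerate}
\end{lem}

\noindent{\bf Proof of Lemma~\ref{norm}:}
The first claims follow from the last expression in (\ref{Lambda}). The $\psi_k$ with even $k$ are orthonormal, and so are those with odd $k$. Hence $\sum_k\langle\psi_k,v\rangle^2\le2$ and $\langle\psi_k,v\rangle^2\le1$ for $\|v\|\le1$, which gives (a).

For (b), let $v$ attain the maximum in (\ref{Lambda}). Some residue class modulo $q$ contributes at most the fraction $1/q$ of the sum. Remove it from $S$. The remaining indices form maximal windows $W=\{i,\ldots,j\}$ with fewer than $q$ elements, and their stretches $(\tau_{i-1},\tau_{j+1}]$ are disjoint. Each window contributes at most $\Lambda_W(a)^2\|v\mathbf 1_{(\tau_{i-1},\tau_{j+1}]}\|^2$. Therefore $(1-\frac1q)\Lambda_S(a)^2\le\max_W\Lambda_W(a)^2$. \hfill$\Box$

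\begin{lem}\label{triplets}
Let $n$ be large and $k\in S$. To all integers $\tau_{k-1}\le\sigma<\tau_k<\sigma'\le\tau_{k+1}$ one can assign a Bonferroni triplet $\uu=\uu_k(\sigma,\sigma')$ such that
\begin{enumerate}
\item[(a)] $\sigma\le u_1<\tau_k<u_3\le\sigma'$ and $|T_\uu(\mu)|\ge(1-9\eta)\,e_k(\sigma,\sigma')$;
\item[(b)] $z(\alpha_\uu/2)^2\le2\log\frac n{(\tau_k-\sigma)\wedge(\sigma'-\tau_k)}+11\log\log n$;
\item[(c)] the set $\mathcal U_k$ of all triplets $\uu_k(\sigma,\sigma')$ has at most $\log^4n$ elements.
\end{enumerate}
\end{lem}

\noindent{\bf Proof of Lemma~\ref{triplets}:}
First we show that an interval in $(0,n]$ with integer endpoints and length $w\le n^p$ contains a Bonferroni interval of length at least $(1-3\eta)w$. Let $2^\ell\le w<2^{\ell+1}$. Since $d_\ell-1\le\eta2^\ell$, rounding the endpoints inward to multiples of $d_\ell$ removes at most $2\eta w$ points. If at least $2^\ell$ points remain, the result is in $\mathcal J_\ell$. Otherwise $\ell\ge1$, and we round inward again to multiples of $d_{\ell-1}$. This removes at most $\eta w$ further points and gives a member of $\mathcal J_{\ell-1}$.

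Put $w:=\tau_k-\sigma$ and $w':=\sigma'-\tau_k$, and suppose that $w\le w'$. Choose a Bonferroni interval $(u_1,u_2]\subset(\sigma,\tau_k]$ as above. Let $L$ be the largest element of $\mathcal L_n$ with $L\le w'$, and set $u_3:=u_2+L\le\sigma'$. Then $L\ge u_2-u_1$, so $\uu$ is a Bonferroni triplet, and $L\ge(1-3\eta)w'$. At most $3\eta w\le6\eta L$ points of $(u_2,u_3]$ lie at or before $\tau_k$. Hence $u_3>\tau_k$, and the two averages of $\mu$ differ by at least $(1-6\eta)|\Delta_k|$. The two lengths are at least $(1-3\eta)w$ and $(1-3\eta)w'$, so (a) follows.

If $w>w'$, we use the mirror image of this construction. Should the two lengths come out equal, then $(u_1,u_2]$ is a translate of $(u_2,u_3]\in\mathcal J_\ell$ by a multiple of $d_\ell$. It then lies in $\mathcal J_\ell$ too, so $\uu$ is again a Bonferroni triplet.

Let $\uu\in\mathcal K_\ell$. By construction $w\wedge w'<2^{\ell+2}$. From $2^\ell/d_\ell\le\sqrt{2\log(en)}$ we get $\#\mathcal J_\ell=O(n2^{-\ell}\log n)$ and $\#\mathcal L_n=O(\log^{3/2}n)$, hence $\#\mathcal K_\ell=O(n2^{-\ell}\log^{5/2}n)$. Since $2^\ell\le\log n$ in the first block, the block of $\uu$ has $O(n2^{-\ell}\log^{7/2}n)$ elements in all cases. There are $O(\log n)$ blocks, so $1/\alpha_\uu\le n2^{-\ell}\log^5n$ for large $n$. Now (b) follows from $z(\alpha_\uu/2)^2\le2\log(1/\alpha_\uu)$.

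Finally, the Bonferroni interval that we chose lies within distance $2^{\ell+2}$ of $\tau_k$. There are $O(\log n)$ values of $\ell$, $O(\log n)$ such intervals for each $\ell$, and $O(\log^{3/2}n)$ values of $L$. This gives (c). \hfill$\Box$

\medskip
For the proof of the theorem put $q:=\lceil(\log n)^{1/3}\rceil$, $s:=\sqrt{2\log m}$ and $\omega:=5\sqrt{q\log\log n}$. Let $\mathcal G$ be the event that
\[
\sum_{k\in W}T_{\uu_k}(Z)^2\ \le\ (s+\omega)^2
\]
for every window $W\subset S$ with $\#W<q$ and every choice of $\uu_k\in\mathcal U_k$, $k\in W$, whose stretches $(u_1,u_3]$ are disjoint. There are at most $mq(\log n)^{4q}$ such sums. Each is chi-squared with fewer than $q$ degrees of freedom. The Gaussian concentration bound $\PP(\chi_q>\sqrt q+x)\le e^{-x^2/2}$ with $x=s+4\sqrt{q\log\log n}$ gives
\[
\PP(\mathcal G^c)\ \le\ q(\log n)^{-4q}\ \to\ 0 .
\]
We show that for large $n$, LBD resolves $S$ on $\mathcal G$. It suffices to treat each maximal window of $S$ separately, because the intervals for different maximal windows cannot meet.

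We pass through such a window from left to right. For its first index $k$ put $\sigma_{k-1}:=\tau_{k-1}$. Given an integer $\sigma_{k-1}\in[\tau_{k-1},\tau_k)$, let $\sigma_k$ be the smallest integer in $[\tau_k,\tau_{k+1})$ for which $\uu_k(\sigma_{k-1},\sigma_k+1)$ is significant. The interval reported for this triplet contains $\tau_k$ and lies in $(\sigma_{k-1},\sigma_k]$. So if $\sigma_k$ exists at every step, then the window is resolved.

Suppose instead that the construction stops at the index $j$. Put $\sigma_j:=\tau_{j+1}$, and let $i\le j$ be the largest index in the window with $\sigma_{i-1}=\tau_{i-1}$. Then $\sigma_{i-1},\ldots,\sigma_j$ is a cut of $W:=\{i,\ldots,j\}$. By construction, none of the triplets $\uu_k:=\uu_k(\sigma_{k-1},\sigma_k)$, $k\in W$, is significant, and their stretches are disjoint. With $\zeta_k:=|T_{\uu_k}(Z)|$ we claim that
\begin{equation}\label{fail}
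(1-9\eta)\,\frac{e_k}{E_k}\ \le\ \frac{t_k+1+\zeta_k}{E_k}+\frac1{\log n},\qquad k\in W .
\end{equation}
Indeed, if $(\tau_k-\sigma_{k-1})\wedge(\sigma_k-\tau_k)\le h_k/\log^2n$, then $e_k/E_k\le1/\log n$. Otherwise Lemma~\ref{triplets}(b) and $h_k\ge(L_{k-1}\wedge L_k)/2$ give $z(\alpha_{\uu_k}/2)^2\le t_k^2+O(\log\log n)\le(t_k+1)^2$. Since $\uu_k$ is not significant, $|T_{\uu_k}(\mu)|\le t_k+1+\zeta_k$, and (\ref{fail}) follows from Lemma~\ref{triplets}(a).

Proposition~\ref{cuts} gives $\Lambda_W(e/E)=1$. By Lemma~\ref{norm}(b) there is a window $W'\subset W$ with $\#W'<q$ and $\Lambda_{W'}(e/E)\ge1-1/q$. Set $\xi_k:=\zeta_k\,s/(s+\omega)$ for $k\in W'$ and $\xi_k:=0$ otherwise. On $\mathcal G$ we have $\|\xi\|\le s$, and $\zeta_k\le\xi_k+\omega$ for $k\in W'$. Since $t_k\ge1/\eta$,
\[
t_k+1+\zeta_k\ \le\ \bigl(1+\eta(\omega+1)\bigr)(t_k+\xi_k),\qquad k\in W'.
\]
Applying $\Lambda_{W'}$ to (\ref{fail}) and using Lemma~\ref{norm}, we obtain
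\[
(1-9\eta)\Bigl(1-\frac1q\Bigr)\ \le\ \bigl(1+\eta(\omega+1)\bigr)\rho(\mu,S)+\frac{\sqrt2}{\log n}.
\]
Both $1/q$ and $\eta\omega$ are $o(\epsilon_n)$. For large $n$ this contradicts $\rho(\mu,S)\le1-\epsilon_n$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{lower}}

\begin{lem}\label{hide}
Let $x>0$, and let $w_1,\ldots,w_D\in\R^n$ have disjoint supports and norms at most $\sqrt{2\log D}-x$. For every $\nu\in\R^n$, the total variation distance between $\mathcal N(\nu,I)$ and $D^{-1}\sum_b\mathcal N(\nu+w_b,I)$ is at most $2e^{-x^2/8}$.
\end{lem}

\noindent{\bf Proof of Lemma~\ref{hide}:}
Put $a_b:=\|w_b\|$. Under $\mathcal N(\nu,I)$ the $b$th likelihood ratio is $\exp(a_bX_b-a_b^2/2)$ with independent standard normal $X_b$. Let $H_b$ be this ratio multiplied by $\mathbf 1(X_b\le a_b+x/2)$. Then $\EE H_b=\Phi(x/2)$ and $H_b\le\exp(a_b^2/2+a_bx/2)\le De^{-x^2/2}$. So the average $\overline H$ has variance at most $e^{-x^2/2}$. The distance is at most $\EE(1-\overline H)_+\le1-\Phi(x/2)+e^{-x^2/4}$. \hfill$\Box$

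\medskip
Let $\xi$ attain the maximum in (\ref{rhostar}). By Proposition~\ref{cuts}, each copy has a cut with $e_k/E_k=\sqrt2(1+\xi_k)/(c_k\rho_*)$, where we number the changepoints within the copy by $k=1,\ldots,r$. This cut divides the segments in proportions that depend neither on $n$ nor on the copy. Since $\delta\to\infty$, rounding it down to integers gives a cut with
\[
e_k=(1+o(1))\,(1+\xi_k)\,\frac{\sqrt{2\log V}}{\rho_*}.
\]
Write $e_k=f_k+g_k$ with $f_k:=e_k/(1+\xi_k)$, and fix $\theta\in(1/\rho_*,1)$. For large $n$
\begin{equation}\label{split}
\max_kf_k\le\theta\sqrt{2\log V},\qquad\|g\|\le\theta\sqrt{2\log M}.
\end{equation}
If $\beta=0$, then $g=0$. If $\beta>0$, then $M\to\infty$.

Let $I_{bk}=(\sigma_{k-1},\sigma_k]$ be the $k$th stretch of the cut in copy $b$. On $I_{bk}$ the vector $\mu_n$ equals a constant plus $e_k\phi_{bk}$, where $\phi_{bk}$ is a unit vector supported on $I_{bk}$. Let $A_{bk}$ be the event that $\CC$ contains an interval inside the open interval $(\sigma_{k-1},\sigma_k)$, and put $A_b:=\bigcup_kA_{bk}$. If the mean is constant on $I_{bk}$, then $A_{bk}$ implies that some reported interval contains no changepoint. Furthermore,
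\begin{equation}\label{pigeon}
\text{if $\CC$ resolves copy $b$, then $A_b$ occurs.}
\end{equation}
To see this, let $J_1,\ldots,J_r$ be the resolving intervals. Then $\min J_1>\sigma_0$ and $\max J_r<\sigma_r$. Take the first $k$ with $\max J_k<\sigma_k$. If $k>1$, then $\min J_k>\max J_{k-1}\ge\sigma_{k-1}$. So $A_{bk}$ occurs in either case.

\paragraph{Proof of (a).}
Give the copies independent labels $\kappa_b$, uniform on $\{1,\ldots,r\}$. Each copy will be in one of three states, which determines the mean on it:
\[
\text{intact: }\mu_n,\qquad
\text{weakened: }\mu_n-\sum_kg_k\phi_{bk},\qquad
\text{flat: }\mu_n-\sum_kg_k\phi_{bk}-f_{\kappa_b}\phi_{b\kappa_b}.
\]
Outside the copies the mean is $\mu_n$. A flat copy has constant mean on $I_{b\kappa_b}$. Let $Q_{i,j}$ be the joint law of labels, states and data when $i$ intact and $j$ weakened copies are chosen uniformly at random, independently of the labels, and all other copies are flat. Fix an integer $q\ge1$ and put
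\[
\pi_n:=Q_{M,q-1}\bigl(A_b\text{ occurs for every intact }b\bigr).
\]

Condition on the labels and states under $Q_{M,q-1}$, and weaken one intact copy $b^*$ chosen uniformly at random. This does not change the law of the data if $\beta=0$. If $\beta>0$, it changes that law by $o(1)$ in total variation, by (\ref{split}) and Lemma~\ref{hide} with $D=M$. Hence after the change, $A_{b^*}$ has probability at least $\pi_n-o(1)$. The new configuration has law $Q_{M-1,q}$, and given this configuration and the data, $b^*$ is uniform among the $q$ weakened copies. So the number $X$ of weakened copies $b$ for which $A_b$ occurs satisfies
\begin{equation}\label{step1}
\EE X/q\ \ge\ \pi_n-o(1)\qquad\text{under }Q_{M-1,q}.
\end{equation}

Let $A^*$ be the event that $A_{b\kappa_b}$ occurs for some copy $b$ that is not intact. The mean on a weakened copy does not involve its label. So given the states and the data, the labels of the weakened copies are still independent and uniform. Using concavity in $X\in\{0,\ldots,q\}$,
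\begin{equation}\label{step2}
Q_{M-1,q}(A^*)\ \ge\ \EE\Bigl[1-\bigl(1-\tfrac1r\bigr)^X\Bigr]\ \ge\ \Bigl(1-\bigl(1-\tfrac1r\bigr)^q\Bigr)\frac{\EE X}q .
\end{equation}

The event $A^*$ depends only on the labels, the set of intact copies and the data. For $j<q$ one passes from $Q_{M-1,j}$ to $Q_{M-1,j+1}$ by turning a uniformly chosen flat copy into a weakened one. There are at least $V/3$ flat copies for large $n$, and the change in the mean has norm at most $\theta\sqrt{2\log V}$. Applying Lemma~\ref{hide} conditionally on the labels and states, once for each $j<q$, gives
\begin{equation}\label{step3}
Q_{M-1,q}(A^*)\ \le\ Q_{M-1,0}(A^*)+o(1)\ \le\ \alpha+o(1).
\end{equation}
The last step uses honesty, since under $Q_{M-1,0}$ every copy that is not intact is flat.

By (\ref{step1})--(\ref{step3}), $\limsup_n\pi_n\le\alpha/(1-(1-1/r)^q)$. Letting $q=q_n\to\infty$ slowly enough gives $\pi_n\le\alpha+o(1)$. Since $\pi_n$ is an average, some realization of the labels and states, with intact set $B$ and mean $\mu_n'$, has $\PP_{\mu_n'}(\bigcap_{b\in B}A_b)\le\alpha+o(1)$. An endpoint of a copy in $B$ may have ceased to be a changepoint because the adjacent copy was modified. If so, we perturb the adjacent coordinate of the modified copy by an arbitrarily small amount, which has an arbitrarily small effect on this probability. Now (\ref{pigeon}) gives (a).

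\paragraph{Proof of (b).}
For a local procedure $A_{bk}$ depends only on the data in $I_{bk}$, so these events are independent. The vector $\nu:=\mu_n-\sum_{b,k}e_k\phi_{bk}$ is constant on every $I_{bk}$. Honesty gives $\prod_{b,k}(1-\PP_\nu(A_{bk}))\ge1-\alpha$, and hence
\[
\sum_{b,k}\PP_\nu(A_{bk})\ \le\ \alpha':=-\log(1-\alpha).
\]
Call $b$ exceptional if $\PP_\nu(A_{bk})>\alpha_n:=\alpha'(\log V)/V$ for some $k$. There are at most $V/\log V$ exceptional copies. For any other copy, the Neyman--Pearson lemma on $I_{bk}$ and (\ref{split}) give
\[
\PP_{\mu_n}(A_{bk}^c)\ \ge\ \Phi\bigl(z(\alpha_n)-e_k\bigr)\ \ge\ \Phi(x_n-g_k),
\qquad x_n:=z(\alpha_n)-\theta\sqrt{2\log V}\to\infty .
\]
If $\beta=0$, then $\PP_{\mu_n}(A_b)\le1-\Phi(x_n)^r\to0$. If $\beta>0$, we use that for $y\ge0$
\[
\Phi(1-y)\ \ge\ \int_0^1\Phi'(x-y)\,dx\ \ge\ \tfrac13e^{-y^2/2}.
\]
It gives $\PP_{\mu_n}(A_b^c)\ge3^{-r}e^{-\|g\|^2/2}\ge3^{-r}M^{-\theta^2}$ for large $n$. By independence,
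\[
\PP_{\mu_n}\Bigl(\bigcap_{b\in B}A_b\Bigr)\ \le\ \exp\bigl(-3^{-r}M^{1-\theta^2}\bigr)\ \to\ 0 .
\]
In both cases (b) follows from (\ref{pigeon}). \hfill$\Box$

\subsection{Proof of Theorem~\ref{arbitrary}}

(a) Let $q$ and $s$ be as in the proof of Theorem~\ref{upper}. For $\xi\ge0$ with $\|\xi\|\le s$ put $a_k:=(t_k+\xi_k)/(\sqrt2t_k+s)\le1$. We will show that $\Lambda_S(a)\le1+O(1/q)$ uniformly. Then
\[
\rho(\mu,S)\ \le\ \frac{1+O(1/q)}{1+2\epsilon_n}\ \le\ 1-\epsilon_n
\]
for large $n$, and Theorem~\ref{upper} applies.

By Lemma~\ref{norm}(b) it suffices to bound $\Lambda_W(a)$ for windows $W\subset S$ with $\#W<q$. Replace by zero all entries of $R$ with absolute value below $1/\log n$. This changes the largest eigenvalue in (\ref{Lambda}) by at most $2/\log n$, and the matrix splits into diagonal blocks indexed by windows $W'$. Since $L_k\ge h_k\vee h_{k+1}$, neighbors within $W'$ satisfy
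\[
\frac1{\log^2n}\ \le\ R_{k,k+1}^2=\frac{h_kh_{k+1}}{L_k^2}\ \le\ \frac{h_k\wedge h_{k+1}}{h_k\vee h_{k+1}}.
\]
As $h_k\le L_{k-1}\wedge L_k\le2h_k$, it follows that $|t_k^2-t_{k+1}^2|=O(\log\log n)$. So the extreme values of $t_k$ on $W'$ satisfy $t_{\max}/t_{\min}=1+O(q\log\log n/\log n)=1+O(1/q)$. Lemma~\ref{norm}(a) now gives
\[
\Lambda_{W'}(a)\ \le\ \frac{\Lambda_{W'}(t)+\Lambda_{W'}(\xi)}{\sqrt2\,t_{\min}+s}\ \le\ \frac{\sqrt2\,t_{\max}+s}{\sqrt2\,t_{\min}+s}\ =\ 1+O(1/q),
\]
as required. If all changepoints are resolved, then $N(\alpha)\ge K$, while $\PP_\mu(N(\alpha)\le K)\ge1-\alpha$ by honesty. This gives the second claim.

(b) Take $(l_0,l_1,l_2)=(l,1,l)$, so that $R_{12}=-l/(l+1)$. The choice $\xi_1=\xi_2=\sqrt{\beta/2}$ in (\ref{rhostar}) gives
\[
\rho_*\ \ge\ \frac{\sqrt2+\sqrt\beta}c\,\sqrt{1+\frac l{l+1}} .
\]
As $l\to\infty$ the right side tends to $(2+\sqrt{2\beta})/c>1$, so a large fixed $l$ will do. \hfill$\Box$

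\subsection{Proof of Theorem~\ref{equal}}

(a) Here $R_{k,k+1}=-\frac12$. The $r\times r$ matrix of this form has largest eigenvalue $1+\cos\frac\pi{r+1}=\gamma_r^2/2$, so (\ref{rhostar}) gives $\rho_*=\gamma_r/c$.

(b) Let $c>\gamma_r$ with $r\ge1$. Omit every $(r+1)$st changepoint. By (a) and Theorem~\ref{upper}, LBD resolves each remaining group of $r$ changepoints with probability $1-o(1)$, uniformly over the groups. Intervals for different groups cannot meet, so the union of the resolved groups is resolved. Markov's inequality gives $U/K\ge r/(r+1)-o_P(1)$. This bound is trivial for $r=0$, and it holds for every $r$ if $c\ge2$.

Now let $c<\gamma_{r+1}$ and consider an honest local procedure. The windows of $r+1$ changepoints can be divided into $r+2$ families of disjoint copies. We apply Theorem~\ref{lower}(b) with $M=1$ to each family, and find that the expected number of resolved windows is $o(K)$. A resolved set must omit an index from every unresolved window, and an index lies in at most $r+1$ windows. Hence $K-U\ge K/(r+1)-o_P(K)$.

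(c) Express a vector in the orthonormal system $\delta^{-1/2}\mathbf 1_{(\tau_k,\tau_{k+1}]}$, with coefficients $v_k$. Its inner product with $\psi_k$ is $(v_k-v_{k-1})/\sqrt2$. Since $K\le n/\delta$, comparing (\ref{rho}) with (\ref{cstar}) gives $\rho(\mu_n,\{1,\ldots,K\})\le c_*/c$. So the first claim follows from Theorem~\ref{upper}.

By the same comparison, the value of $\rho_*$ for $r$ consecutive changepoints and $\beta=1$ increases to $c_*/c$ as $r\to\infty$. If $c<c_*$, fix $r$ with $\rho_*>1$ and apply Theorem~\ref{lower} with $V=\lfloor(K+1)/(r+1)\rfloor$ and $M=\lfloor V/2\rfloor$.

(d) Take $v=(1,-7,35,-35,7,-1)/\sqrt{2550}$, extended by zeros. Let $\xi$ equal $0.21,\,0.95,\,0.21$ at the three largest increments and zero elsewhere. Then $\|\xi\|<1$ and
\[
c_*^2\ \ge\ \frac{2+2\cdot8^2+2(1.21\cdot42)^2+(1.95\cdot70)^2}{2550}\ >\ 9.38\ >\ 3.06^2 .
\]

For the upper bound suppose that $c_*>3.1$. Then $\rho_*>1$ for $c=3.1$, $\beta=1$ and some $r$. Let $\xi$ attain (\ref{rhostar}). Proposition~\ref{cuts} gives a cut with $e_k/E_k\le\sqrt2(1+\xi_k)/3.1$. By (\ref{ratio}) there are $x_1,\ldots,x_r>0$, with $x_0=x_{r+1}=0$, such that $(e_k/E_k)^2=2/(2+y_k)$ for $y_k:=(x_{k-1}+x_{k+1})/x_k$. Therefore
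\begin{equation}\label{cost}
\sum_{k=1}^rF(y_k)\le\|\xi\|^2\le1,\qquad\text{where }F(y):=\Bigl(\frac{3.1}{\sqrt{2+y}}-1\Bigr)_+^2 .
\end{equation}
Put $H(u):=\frac35\bigl((u\wedge1)-\frac16\bigr)_+$. We show below that
\begin{equation}\label{lyap}
F(u+1/w)+H(u)\ \ge\ H(w)\qquad\text{for all }u\ge0,\ w>0 .
\end{equation}
Let $j$ maximize $x_j$, so that $y_j\le2$. Summing (\ref{lyap}) over $k<j$ with $u=x_{k-1}/x_k$ and $w=x_k/x_{k+1}$ gives $\sum_{k<j}F(y_k)\ge H(x_{j-1}/x_j)$. By symmetry $\sum_{k>j}F(y_k)\ge H(x_{j+1}/x_j)$. With $b:=3.1/\sqrt{2+y_j}>1$ we obtain
\[
\sum_{k=1}^rF(y_k)\ \ge\ F(y_j)+\tfrac35\bigl(y_j-\tfrac13\bigr)\ =\ (b-1)^2+\frac{5.766}{b^2}-1.4 .
\]
The right side has second derivative at least $2$ in $b$. At $b=15/8$ its value exceeds $1.005$ and its derivative is below $0.001$ in absolute value. So it exceeds $1$ everywhere, which contradicts (\ref{cost}).

It remains to prove (\ref{lyap}). Since $F$ is nonincreasing, and $H$ vanishes on $[0,\frac16]$ and is constant on $[1,\infty)$, we may assume $u\le1$ and $\frac16<w\le1$. For $y\ge\frac76$ we have $3.1/\sqrt{2+y}<1.75$, and hence $|F'(y)|\le0.75\cdot1.75^3/9.61<\frac35$. So the left side of (\ref{lyap}) is smallest at $u=\frac16$.

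Define $\zeta\in(0,0.75)$ by $1+\zeta=3.1/\sqrt{13/6+1/w}$. For $u=\frac16$, inequality (\ref{lyap}) reads $10\zeta^2+1\ge6w$. Substituting $w=6(1+\zeta)^2/(57.66-13(1+\zeta)^2)$ turns it into
\[
P(\zeta):=8.66-98\zeta+397.6\zeta^2-260\zeta^3-130\zeta^4\ \ge\ 0 .
\]
On $[0,0.3]$ we have $P(\zeta)\ge8.66-98\zeta+307.9\zeta^2$, and this quadratic has negative discriminant. On $[0.3,0.75]$ the concave function $397.6\zeta-260\zeta^2-130\zeta^3$ exceeds $92$ at both endpoints, so $P(\zeta)\ge8.66-6\zeta>0$. \hfill$\Box$

\end{document}
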